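# POINTWISE INADMISSIBILITY OF MAXIMUM LIKELIHOOD IN LOGISTIC BINOMIAL REGRESSION WITH MANY DOSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact mean squared error (MSE) of the maximum likelihood estimator (MLE) in a correctly specified logistic model. If the doses are equispaced, equally replicated and sufficiently numerous, one estimator has a smaller MSE than the MLE at every dose and for every logistic curve, whatever the number of subjects per dose. The MLE of the slope alone is inadmissible in all sufficiently large designs on a compact interval whose dose distribution tends to a positive $C^3$ density. For any fixed nonsaturated design with an intercept and positive limiting allocation, the MLE of the coefficient vector is inadmissible in all sufficiently large samples. These results hold conditionally on the existence of the MLE, and also under any finite convention for its nonexistence. The thresholds are not explicit.

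KEYWORDS: Admissibility, Berkson's bioassay problem, Binomial regression, Laplace transform, MSE

## 1 Introduction

A quantal experiment records how many subjects respond at each of several doses. The response probability $p(x)$ at dose $x$ is usually estimated either by smoothing the observed proportions or by fitting a logistic curve by maximum likelihood. When the logistic model is true, the second method is generally taken as the standard.

Okumura and Naito (2004) found that this standard can be beaten. They weighted a kernel by inverse estimated variances and computed MSEs exactly, given that the MLE exists. For five doses and a logistic curve with low response probabilities, their estimators were better than the MLE at every $x$. The bandwidth was tuned to the true curve, and for another curve the MLE was best at the boundaries. This raises a question: can a single estimator beat the MLE at every dose and for all logistic curves at once?

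The same question for the coefficients goes back to Berkson (1955, 1980), whose calculations for three doses favored minimum logit chi-square over maximum likelihood. Work on Berkson's bioassay problem has been numerical [e.g., Fountain and Rao (1993)] or has used expansions of the MSE [Amemiya (1980)]. Ghosh and Sinha (1981) proved second-order inadmissibility of the MLE in the one-parameter model, and Obayashi, Tanaka and Takagi (2012) studied two parameters in the same sense. Such expansions are not uniform in the parameter, so they do not give domination at any sample size. The nearest exact results point the other way. Observed binomial proportions are jointly admissible [Johnson (1971), Gutmann (1982)], and so is the MLE in decomposable contingency tables [Meeden et al. (1998)].

In this paper we prove exact domination. For equispaced, equally replicated designs with sufficiently many doses, the first question has a positive answer. The slope by itself is also inadmissible in large designs with a positive smooth limiting dose density. Both results concern a scalar, so they involve no averaging of losses over coordinates. For a fixed design and large groups, we show that the vector of coefficients is inadmissible exactly when the design is not saturated, the risk being conditional on existence.

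Section 2 describes the model and the notion of improvement. Section 3 states the theorems, and Section 4 compares them with related work. Section 5 explains the mechanism, and Section 6 lists what is left open. The proofs are in the Appendix.

## 2 Maximum likelihood estimators

Let $x_1,\dots,x_K\in\mathbb R^{d-1}$ be distinct doses such that the vectors $a_i=(1,x_i)$ span $\mathbb R^d$. We observe independent $Y_i\sim B(N_i,p_\theta(x_i))$ with $N_i\ge1$, where

$$p_\theta(x)=\frac1{1+\exp(-\alpha-\beta\cdot x)},\qquad \theta=(\alpha,\beta)\in\mathbb R^d .$$

Put $n=\sum_iN_i$. The sufficient statistic is $T=(T_0,T_1)=\sum_iY_ia_i$, so $T_0$ is the number of responses. For each attainable value $t$,

$$P_\theta(T=t)=c(t)e^{\theta\cdot t-\psi(\theta)},\qquad c(t)>0 .$$

The MLE $\hat\theta(t)$ is the unique solution of $\sum_iN_ip_\theta(x_i)a_i=t$, when there is one. Let $S$ be the set of attainable $t$ for which it exists [see Silvapulle (1981)].

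Let $\tau(\theta)$ be a continuous scalar or vector estimand with MLE $\hat\tau=\tau(\hat\theta)$. For $A\subset S$, define

$$R_A(\theta,\delta)=\sum_{t\in A}P_\theta(T=t)\,|\delta(t)-\tau(\theta)|^2 .$$

We call $\hat\tau$ *improvable on $A$* if some function $\delta$ satisfies

$$R_A(\theta,\delta)<R_A(\theta,\hat\tau)\qquad\text{for every }\theta\in\mathbb R^d. \tag{2.1}$$

In that case, replace $\hat\tau$ by $\delta$ on $A$ and leave it unchanged elsewhere. This lowers the conditional MSE given $T\in S$ at every $\theta$, which is the criterion of Okumura and Naito (2004). It also lowers the unconditional MSE, whatever finite values are reported outside $S$. Conversely, by sufficiency and strict convexity, an MLE that is not improvable on $S$ is admissible for the conditional MSE.

## 3 Theoretical performances

Every comparison below is the exact inequality (2.1) for a finite design. Sequences of designs serve only to describe which designs are covered.

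### 3.1 Performances with many doses

Here $d=2$.

**Assumption 1** The doses lie in $[-1,1]$, and the distribution $G_n$ with mass $N_i/n$ at $x_i$ converges weakly, as $n\to\infty$, to a distribution whose density $g$ is positive and three times continuously differentiable on $[-1,1]$.

This holds almost surely for ungrouped binary data with covariates sampled independently from $g$.

**Theorem 3.1** *Under Assumption 1, there are $\sigma_0>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every integer $s$ with $1\le s\le\sigma_0n$, the MLE of the slope $\beta$ is improvable on $S\cap\{T_0=s\}$.*

So the slope remains inadmissible if samples with few responses are discarded. For the probabilities we also use the equispaced design.

**Assumption 2** $x_i=-1+2(i-1)/(K-1)$ for $i=1,\dots,K$.

**Theorem 3.2** *Under Assumptions 1 and 2, fix an integer $s_0\ge1$. For all sufficiently large $n$ and every $i=1,\dots,K$, the MLE of the single probability $p_\theta(x_i)$ is improvable on $S\cap\{T_0\ge s_0\}$. The same holds for the MLE of the log odds $\alpha+\beta x_i$.*

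**Corollary 3.3** *There is an absolute constant $K_0$ such that, for $K\ge K_0$ equispaced doses and any common group size $N\ge1$, there are estimators $\tilde p_1,\dots,\tilde p_K$ and $\tilde\beta$ with*

$$\mathrm{MSE}_\theta[\tilde p_i]<\mathrm{MSE}_\theta[p_{\hat\theta}(x_i)]\quad(i=1,\dots,K),\qquad \mathrm{MSE}_\theta[\tilde\beta]<\mathrm{MSE}_\theta[\hat\beta]$$

*for every $\theta\in\mathbb R^2$. The MSE may be conditional on $T\in S$, or unconditional under any finite convention outside $S$.*

Indeed, a sequence of counterexamples with $K\to\infty$ would satisfy Assumptions 1 and 2 with $g=1/2$. The domination cannot be extended from the doses to a continuum of points.

**Theorem 3.4** *For any design with $d=2$, the MLE of $p_\theta(x)$ is improvable on $S$ for at most finitely many real $x$.*

### 3.2 Performances with a fixed number of doses

Now $d$ is arbitrary.

**Assumption 3** The doses are fixed, $n\to\infty$, and $N_i/n\to w_i>0$ for $i=1,\dots,K$.

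**Theorem 3.5** *Under Assumption 3, if $K>d$, then $\hat\theta$ is improvable on $S$ for all sufficiently large $n$.*

**Theorem 3.6** *If $K=d$, then for any group sizes, the MLE of a linear function of $\theta$, scalar or vector, is not improvable on $S$.*

Theorem 3.5 includes Berkson's layout, with three doses and two coefficients, once the groups are large enough.

## 4 Comparisons

The calculations of Okumura and Naito (2004) compare estimators at particular curves. Corollary 3.3 shows that, with enough doses, one can beat the MLE at all doses and all curves together. Theorem 3.4 shows that no estimator can do so for every real $x$. In contrast with the second-order theory, Theorems 3.1 and 3.5 produce estimators that are better on the whole parameter space at a finite sample size.

Several ideas in the proofs have earlier sources. Admissible rules are limits of Bayes rules [Wald (1950), Brown (1981)]. The analyticity of generalized Bayes rules has been a tool for proving inadmissibility since Sacks (1963), who treated continuous observations. Brown, Chow and Fong (1992) gave a scalar example on a finite sample space: the MLE of a binomial variance is inadmissible from six trials on. Letac (2022) asked when the inverse of the mean map of an exponential family is itself a mean map, and the measure that we use for Theorem 3.6 comes from that work. The limit of the logistic slope under rare responses is closely related to the one found by Owen (2007).

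## 5 Considerations

A posterior mean of the slope is the logarithmic derivative of a Laplace transform. As a function of $T_1$, it therefore extends meromorphically to a vertical strip. The MLE is obtained by inverting a mean map, and this inverse has branch points in the strip. For uniform doses and rare responses it is the inverse Langevin function, whose complex singularities were described by Rickaby and Scott (2018).

On a finite sample space this difference is not yet a contradiction, since the two functions need only agree at finitely many points. The main work is to show that agreement at the sample points forces agreement in the complex domain. For the slope we count zeros. For a single probability, and for a fixed design, we use a uniqueness theorem of Carlson type.

## 6 Concluding remarks

The theorems establish inadmissibility, but they give no numerical thresholds and no lower bound on the gain, which may be very small. In particular, they do not decide the small designs computed by Berkson or by Okumura and Naito. The improved estimators come from the convex programs in Lemma 1 below, and we do not claim that they are kernel estimators. The slope alone in a three-dose design, and links other than the logit, remain open.

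## Appendix

Five lemmas used in the proofs are collected at the end. The *transform* of a nonzero measure $\nu$ is $Z(t)=\int e^{\theta\cdot t}\nu(d\theta)$. In the interior of its domain, $\log Z$ is convex, and $Z$ extends holomorphically to complex $t$ with $|Z(t)|\le Z(\operatorname{Re}t)$. The letter $C$ denotes constants whose values may change, and $\xi=\operatorname{Re}z$ throughout.

Under Assumption 1, put

$$M(\beta)=\int_{-1}^1e^{\beta x}g(x)\,dx,\qquad L(\beta)=M'(\beta)/M(\beta).$$

On the real line $L'>0$, and $L$ is a bijection onto $(-1,1)$. Its inverse is denoted by $B$.

We need one fact about attainable values when $d=2$. Let $\Delta$ be the largest gap between adjacent doses, and order the subjects by dose. Moving a response to the next subject, when that subject has none, increases $T_1$ by at most $\Delta$. Such moves lead from the smallest to the largest value of $T_1$ given $T_0=s$. Hence these values have gaps at most $\Delta$, and under Assumption 2 they form an arithmetic progression with step $\Delta$. Under Assumption 1 we have $\Delta\to0$, and the two extreme values of $T_1/s$ tend to $-1$ and $1$ whenever $s/n\to0$.

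**Proof of Theorem 3.1.** Suppose that the theorem fails. Then along a subsequence there are integers $s=s_n\ge1$ with $s/n\to0$ such that $\hat\beta$ is not improvable on $S\cap\{T_0=s\}$. All constants below are independent of $n$ and $s$.

Take the rectangle $V$ and the point $\beta_*$ from Lemma 4, and the functions $u_n$ from Lemma 3. Choose $\eta>0$ such that $|\operatorname{Re}L|<1-3\eta$ on $\bar V$. Let $\mathcal T_n$ be the set of $u\in[-1+\eta,1-\eta]$ for which $(s,su)$ is attainable. Its gaps are at most $\Delta/s$, and its extreme points tend to $\pm(1-\eta)$. By Lemma 3, for large $n$ the MLE exists at all these points, with $|\hat\beta|\le C$.

Apply Lemma 1 to these points. Absorb the factor $e^{\alpha s}$ into the resulting measures, integrate out $\alpha$, and apply Lemma 2 with $n$ fixed. This gives a measure $\nu_n$ on the line such that

$$Z_n(u)=\int e^{sub}\nu_n(db)$$

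is finite strictly between the extreme points of $\mathcal T_n$, and

$$Z_n'(u)=s\,\hat\beta(s,su)\,Z_n(u) \tag{A.1}$$

at all other points of $\mathcal T_n$. Normalize $Z_n(0)=1$. Since $Z_n'/Z_n$ is monotone, (A.1) gives $|Z_n'/Z_n|\le Cs$ on $[-1+2\eta,1-2\eta]$. Hence

$$e^{-Cs}\le Z_n(u)\le e^{Cs}\qquad(-1+2\eta\le u\le1-2\eta). \tag{A.2}$$

The upper bound extends to $|Z_n|$ on the corresponding strip. Cauchy's estimate then gives $|Z_n'|\le e^{Cs}$ on $|\operatorname{Re}u|\le1-3\eta$.

Define

$$F_n(\beta)=Z_n'(u_n(\beta))-s\beta Z_n(u_n(\beta)),\qquad\beta\in V .$$

For large $n$, this function is holomorphic and bounded by $e^{Cs}$. Fix a compact interval $J\subset V\cap\mathbb R$ of positive length. The length of $u_n(J)$ is bounded away from zero. By Lemma 3 and (A.1), each point of $\mathcal T_n\cap u_n(J)$ gives a zero of $F_n$ in $J$. So there are at least $cs/\Delta-1$ such zeros, for some $c>0$.

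Let $V'$ be an open rectangle with closure in $V$ that contains $J$ and $\beta_*$. Map $V$ conformally onto the unit disc and divide $F_n$ by the Blaschke factors of these zeros. On a neighborhood of $\bar V'$, each factor has modulus at most a fixed $\rho<1$. The maximum principle and Cauchy's estimate give

$$\sup_{V'}\,(|F_n|+|F_n'|)\le e^{Cs}\rho^{\,cs/\Delta-1}=e^{-\omega_ns},\qquad\omega_n\to\infty . \tag{A.3}$$

Next we bound $y_n(\beta)=Z_n(u_n(\beta))$ from below. Fix $\beta_0\in J$ and let $\Psi_n(\beta)=\int_{\beta_0}^\beta b\,u_n'(b)\,db$. Both $\Psi_n$ and $u_n'$ are uniformly bounded on $V'$, and

$$(y_ne^{-s\Psi_n})'=u_n'F_ne^{-s\Psi_n}.$$

By (A.2), $y_n(\beta_0)\ge e^{-Cs}$. Integrating from $\beta_0$ and using (A.3), we get $|y_n|\ge e^{-Cs}$ on $V'$ for large $n$, with a larger $C$.

Finally, $u_n'\to L'$ and $L'(\beta_*)=0$. By Hurwitz's theorem there are $\beta_n\to\beta_*$ with $u_n'(\beta_n)=0$. The definition of $F_n$ gives $F_n'(\beta_n)=-s\,y_n(\beta_n)$, so $|F_n'(\beta_n)|\ge e^{-Cs}$. This contradicts (A.3). ∎

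**Proof of Theorem 3.2.** Suppose that along a subsequence one of the two MLEs is not improvable on $S\cap\{T_0\ge s_0\}$ at a dose $x_{(n)}$. Passing to a further subsequence, and reflecting the doses if necessary, we may assume $x_{(n)}\to x\in[-1,0]$.

*Step 1: a line of sample points.* By Lemma 4, $L(\bar V)$ is a compact subset of the open disc with diameter $(0,1)$. So we can choose $r>0$ with $x+r/s_0<1$ such that the open disc $D$ with diameter $(x,x+r/s_0)$ contains $L(\bar V)$. The map $z\mapsto x+r/z$ is a bijection from $\{\operatorname{Re}z>s_0\}$ onto $D$.

Let $r_n\to r$ be integer multiples of $\Delta$, and put

$$a=(1,x_{(n)}),\qquad t_s=sa+(0,r_n).$$

For fixed $s\ge s_0$ we have $x+r/s\in(-1,1)$, so $t_s$ is attainable for large $n$. By Lemma 3, $t_s\in S$ and

$$n\,e^{a\cdot\hat\theta(t_s)}\to\Lambda(s), \tag{A.4}$$

where

$$\Lambda(z)=z\,\phi\bigl(B(x+r/z)\bigr),\qquad\phi(\beta)=e^{\beta x}/M(\beta).$$

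The function $\Lambda$ is real analytic on $(s_0,\infty)$.

*Step 2: extension of $\Lambda$.* We claim that, for large $C$, $\Lambda$ extends holomorphically to the region $\Omega_C$ of Lemma 5, with

$$|z|/C\le|\Lambda(z)|\le C|z|^2 . \tag{A.5}$$

For $x>-1$ this holds because $B$ is analytic at $x$.

For $x=-1$, write $\beta=-b$, and let $\tilde M,\tilde W,\tilde c$ be the quantities of Lemma 4 for the density $g(-\,\cdot)$. The equation $L(\beta)=-1+r/z$ becomes $\tilde W(b)=z/r$. Let $z\in\Omega_C$ with $C$ large. By (A.9), $\tilde W(b)-(b-\tilde c)$ is uniformly small on the disc of radius one about $z/r+\tilde c$. Rouché's theorem gives a unique root $b(z)$ in that disc. It is holomorphic in $z$ and real for real $z$. By (A.8), $\phi(-b)=e^b/\tilde M(b)\sim b/g(-1)$, which proves (A.5).

Since $\Omega_C$ is simply connected, $\log\Lambda$ also extends to it.

*Step 3: a limiting transform.* By Lemma 1 there is a finitely supported measure, with transform $Z$, whose posterior means are within $n^{-2}$ of the MLE on $S\cap\{T_0\ge s_0\}$. Put

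$$m_n(z)=c_n\,n^zZ\bigl(za+(0,r_n)\bigr),$$

with $c_n$ chosen so that $m_n(s_0+1)=1$. This is the transform of a measure on the line, in the variable $a\cdot\theta+\log n$.

For the probability, let $\bar p(t)$ be the posterior mean of $p_\theta(x_{(n)})$. The identity $p_\theta(x_{(n)})=e^{a\cdot\theta}\{1-p_\theta(x_{(n)})\}$ gives

$$Z(t_s)\,\bar p(t_s)=Z(t_{s+1})\{1-\bar p(t_{s+1})\}.$$

By (A.4), $m_n(s+1)/m_n(s)\to\Lambda(s)$ for each integer $s\ge s_0$. For the log odds, (A.4) gives directly $m_n'(s)/m_n(s)\to\log\Lambda(s)$.

In either case Lemma 2 yields a transform $m$, finite on $(s_0,\infty)$, with $m(s_0+1)=1$. The function

$$f(z)=m(z+1)-\Lambda(z)m(z)\quad\text{or, respectively,}\quad f(z)=m'(z)-m(z)\log\Lambda(z)$$

vanishes at all integers greater than $s_0$.

*Step 4: continuation.* By (A.5), the relation at the integers and the convexity of $\log m$, we have

$$|m(z)|\le m(\xi)\le\exp(2\xi\log\xi+C\xi)$$

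for large $\xi$. Cauchy's estimate gives a bound of the same form for $m'$. In $\Omega_C$ we have $|z|\le e^{\xi/C}$, so $f$ satisfies such a bound too. By Lemma 5, $f=0$ in $\Omega_C$, and by analyticity $f=0$ on $(s_0,\infty)$.

Put $z(\beta)=r/\{L(\beta)-x\}$. This is a nonconstant holomorphic map from $V$ into $\{\operatorname{Re}z>s_0\}$. For real $\beta\in V$, the equation $f(z(\beta))=0$ reads

$$\phi(\beta)=H(z(\beta))\quad\text{or}\quad\log\phi(\beta)=H(z(\beta)),$$

where $H(z)=m(z+1)/\{zm(z)\}$ or $H(z)=m'(z)/m(z)-\log z$, respectively. In both cases $H$ is meromorphic on the half-plane. The function $\phi$ is holomorphic and has no zero on the rectangle $V$. Hence the identity holds on all of $V$, and $H$ has no pole at $z(\beta_*)$.

Since $z'(\beta_*)=0$, it follows that $\phi'(\beta_*)=0$. But $\phi'=(x-L)\phi$, and $L(\beta_*)\ne x$ because $x\notin D$. This is a contradiction. ∎

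**Proof of Theorem 3.4.** For all but finitely many $x$, the map $(s,U)\mapsto U-sx$ is injective on $S$. Fix such an $x$, and let $\delta$ differ from the MLE somewhere on $S$. Among the points where they differ, let $t_*$ maximize $U-sx$.

Let $\beta\to\infty$, with $\alpha+\beta x$ held equal to its MLE at $t_*$. Then the MLE has zero loss at $t_*$, while $\delta$ has a fixed positive loss there. Since

$$\theta\cdot(s,U)=(\alpha+\beta x)s+\beta(U-sx),$$

every other point where they differ has probability $o(P_\theta(T=t_*))$, and the losses at those points are fixed. So $\delta$ has the larger risk for large $\beta$. ∎

**Proof of Theorem 3.5.** Suppose that $\hat\theta$ is not improvable on $S$ along a subsequence. We show that $K=d$.

*Step 1: rare responses.* Let $\mathcal C$ be the interior of the cone generated by the $a_i$, and put

$$\Psi(t)=\sup_\theta\Bigl\{\theta\cdot t-\sum_iw_ie^{a_i\cdot\theta}\Bigr\}.$$

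On $\mathcal C$ this function is real analytic, and $\Theta=\nabla\Psi$ is the unique solution of $\sum_i\lambda_ia_i=t$ with $\lambda_i=w_ie^{a_i\cdot\Theta}$. With $e_1=(1,0,\dots,0)$,

$$\Theta(\varepsilon t)=\Theta(t)+(\log\varepsilon)e_1,\qquad\nabla^2\Psi(t)=I(t)^{-1},\qquad I(t)=\sum_i\lambda_ia_ia_i^T . \tag{A.6}$$

Let $\mathcal T$ be the set of points $\sum_iy_ia_i$ with integers $y_i\ge1$. Substitute $\theta=\theta'-(\log n)e_1$ in the likelihood equation and apply the implicit function theorem. Each $t\in\mathcal T$ then belongs to $S$ for large $n$, and $\hat\theta(t)+(\log n)e_1\to\Theta(t)$.

Translate the measures of Lemma 1 by $(\log n)e_1$ and apply Lemma 2. We obtain a measure $\nu$ whose transform $Z$ is finite on $O=t_0+\mathcal C$, where $t_0=\sum_ia_i$. The real analytic function

$$F=\nabla Z-Z\,\Theta$$

vanishes on $\mathcal T\cap O$.

*Step 2: continuation along a line.* Call $a_i$ a *vertex* if $x_i$ is an extreme point of the convex hull of the doses. Let $\mathcal B$ be the union of the proper subspaces spanned by subsets of $\{a_1,\dots,a_K\}$. We prove the following claim.

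> If $a$ is a vertex, $t\in O\setminus\mathcal B$, and $F(t+ka)=0$ for all large integers $k$, then $F$ vanishes on $(t+\mathbb Ra)\cap O$.

Translate the doses so that $a=a_1=(1,0)$, and write $t=(s,U)$. The linear program

$$\max\Bigl\{\sum_{k\ge2}y_k:\ y_k\ge0,\ \sum_{k\ge2}y_kx_k=U\Bigr\}$$

is feasible, and it is bounded because $0$ is an extreme point. By duality there is $b$ with $b\cdot x_k\ge1$ for all $k\ge2$, such that $U$ lies in the cone generated by the $x_k$ with $k\in J=\{k:b\cdot x_k=1\}$. Since $t\notin\mathcal B$, the point $U$ is interior to this cone in $\mathbb R^{d-1}$.

In the equations for $\Theta(t+za)$, substitute $\alpha=\log z+\alpha'$ and $\beta=-b\log z+\beta'$. They become

$$w_1e^{\alpha'}+\sum_{k\ge2}w_kz^{-b\cdot x_k}e^{\alpha'+\beta'\cdot x_k}=1+\frac sz,\qquad\sum_{k\ge2}w_kz^{1-b\cdot x_k}e^{\alpha'+\beta'\cdot x_k}x_k=U .$$

As $|z|\to\infty$ in the right half-plane, these tend to

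$$w_1e^{\alpha'}=1,\qquad\sum_{k\in J}w_ke^{\alpha'+\beta'\cdot x_k}x_k=U .$$

The limiting system has a real solution with nonsingular Jacobian. Apply the holomorphic implicit function theorem, with the negative powers of $z$ as parameters. It shows that $\Theta(t+za)$ extends holomorphically to a right half-plane, where it is $O(\log|z|)$, and that $a\cdot\Theta(t+za)=\log z+O(1)$.

The derivative of $\log Z(t+\xi a)$ is therefore $\log\xi+O(1)$ at large integers. By monotonicity this holds for all large $\xi$, so $Z(t+\xi a)\le\exp(\xi\log\xi+C\xi)$. Also, by the inequality between the arithmetic and geometric means,

$$|\nabla Z(t+za)|\le\int|\theta|^2e^{\theta\cdot t}\nu(d\theta)+Z(t+2\xi a).$$

Thus Lemma 5 applies to each coordinate of $F(t+za)$. The claim follows by analyticity.

*Step 3: continuation to the cone.* Number the doses so that $a_1,\dots,a_d$ are linearly independent vertices. Let $E_k$ consist of the points $2t_0+\sum_{i\le d}y_ia_i$ with $y_i\ge0$, where $y_i$ is real for $i\le k$ and an integer for $i>k$. Then $F=0$ on $E_0$.

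Suppose that $F=0$ on $E_{k-1}\setminus\mathcal B$, and take $t\in E_k\setminus\mathcal B$. The line $t+\mathbb Ra_k$ meets $\mathcal B$ in finitely many points. It therefore contains an infinite progression with step $a_k$ in $E_{k-1}\setminus\mathcal B$, and Step 2 gives $F(t)=0$. By induction, $F$ vanishes on an open set, and hence on $O$. After normalization, $Z=e^\Psi$ on $O$.

We now use Landau's theorem: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point [Widder (1941), Chapter II]. Apply it along the segment from a point of $O$ to any point of $\mathcal C$. Since $e^\Psi$ is analytic along the whole segment, $Z$ is finite and equals $e^\Psi$ throughout $\mathcal C$.

*Step 4: a sign condition.* Fix $t\in\mathcal C$, write $I=I(t)$, and let $\mathbb E_\varepsilon$ denote expectation under the probability measure proportional to $e^{\varepsilon t\cdot\theta}\nu(d\theta)$. By (A.6), as $\varepsilon\to0$, the mean of $\theta$ is $O(\log(1/\varepsilon))$ and its covariance is $I^{-1}/\varepsilon$.

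We have $\Psi\ge-1$, and $\Psi(\sum_iy_ia_i)\le\sum_iy_i\log(y_i/w_i)$ for $y_i>0$. Hence

$$\mathbb E_\varepsilon e^{a_i\cdot\theta}=\exp\{\Psi(\varepsilon t+a_i)-\Psi(\varepsilon t)\}=O(1).$$

Put $X_i=a_i\cdot\theta$. Then $\mathbb E_\varepsilon(X_i^+)^2=O(1)$ and $\mathbb E_\varepsilon X_i^2=O(1/\varepsilon)$. From $X_iX_j\ge-X_i^+|X_j|-X_j^+|X_i|$ and the Cauchy–Schwarz inequality,

$$\varepsilon^{-1}a_i^TI^{-1}a_j+O(\log^2\varepsilon)=\mathbb E_\varepsilon X_iX_j\ge-O(\varepsilon^{-1/2}).$$

Consequently

$$P_{ij}:=\lambda_j\,a_i^TI^{-1}a_j\ge0\qquad\text{for all }i,j. \tag{A.7}$$

By the definition of $I$, we have $\sum_jP_{ij}a_j=a_i$ and $\sum_iP_{ii}=d$. The first coordinate of the first identity gives $\sum_jP_{ij}=1$. So (A.7) expresses $x_i$ as a convex combination of the doses, which forces $P_{ii}=1$ at every vertex. There are at least $d$ vertices, and $P_{ii}>0$ for every $i$. Therefore $K=d$. ∎

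**Proof of Theorem 3.6.** Here $\theta$ is a linear function of the log odds $\eta_i=a_i\cdot\theta$, and $S$ corresponds to $0<Y_i<N_i$ for all $i$. The Landau distribution $\ell$ satisfies $\int e^{-yv}\ell(dv)=y^y$ for $y>0$ [Letac (2022), Section 4]. Let $\nu_i$ be the image of $e^{-N_iv'}\ell(dv)\ell(dv')$ under $\eta_i=v'-v$. Then

$$\int e^{y\eta_i}\nu_i(d\eta_i)=y^y(N_i-y)^{N_i-y},\qquad0<y<N_i .$$

The logarithmic derivative of this function is $\log\{y/(N_i-y)\}$. Let $\nu$ be the product of the $\nu_i$. Under the prior $e^{\psi(\theta)}\nu(d\theta)$, the posterior mean of a linear estimand is thus its MLE at every point of $S$. So the MLE minimizes $\int R_S(\theta,\delta)e^{\psi(\theta)}\nu(d\theta)$. The minimum is finite, which rules out (2.1). ∎

**Lemma 1** *If $\hat\tau$ is not improvable on $A$, then for every $\varepsilon>0$ there is a finitely supported measure $\nu$ such that*

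$$\left|\frac{\int\tau(\theta)e^{\theta\cdot t}\nu(d\theta)}{\int e^{\theta\cdot t}\nu(d\theta)}-\hat\tau(t)\right|\le\varepsilon\qquad\text{for all }t\in A .$$

*Proof.* Let $\theta_1,\theta_2,\dots$ be dense in $\mathbb R^d$, and let $\delta_k$ minimize the convex coercive function

$$\max_{j\le k}\{R_A(\theta_j,\delta)-R_A(\theta_j,\hat\tau)\}.$$

At $\delta_k$, a convex combination of the gradients of these $k$ functions vanishes. Hence $\delta_k$ is the posterior mean for a prior $(\pi_j)_{j\le k}$, and it has the stated form with masses $\pi_je^{-\psi(\theta_j)}$.

The minimum is at most zero, so the $\delta_k$ are bounded. By continuity, every limit point $\delta$ satisfies $R_A(\theta,\delta)\le R_A(\theta,\hat\tau)$ for all $\theta$. If $\delta\ne\hat\tau$, then $(\delta+\hat\tau)/2$ satisfies (2.1), because all points of $A$ have positive probability. Therefore $\delta_k\to\hat\tau$. ∎

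**Lemma 2** *Let $\mathcal T\subset\mathbb R^d$, let $O$ be the interior of its convex hull, and let $t_*\in\mathcal T\cap O$. Let $Z_k$ be transforms of finitely supported measures, with $Z_k(t_*)=1$. Suppose that $Z_k(t)$ is bounded in $k$ for each $t\in\mathcal T$, or that $\nabla\log Z_k(t)$ is. Then a subsequence converges on $O$, together with its gradients, to the transform of a nonzero measure.*

*Proof.* By convexity, $\log Z_k(t)\le(t-t_*)\cdot\nabla\log Z_k(t)$, so the second hypothesis implies the first. Each point of $O$ is interior to the convex hull of finitely many points of $\mathcal T$. Thus the $Z_k$ are locally bounded on $O$. For each $t\in O$, the measures $e^{\theta\cdot t}\nu_k(d\theta)$ then have uniformly exponentially small tails. Any vaguely convergent subsequence of the $\nu_k$ has the required properties, and the limiting transform equals one at $t_*$. ∎

**Lemma 3** *Under Assumption 1, let $s\ge1$ and $s/n\to0$. On a neighborhood of any compact subset of $\mathbb C$ where $M\ne0$, there are, for large $n$, holomorphic functions $\mu_n$ and $u_n$ that converge uniformly to $1/M$ and $L$. For real $\beta$ they are real, and $(\log\{s\mu_n(\beta)/n\},\beta)$ solves the likelihood equation at $t=(s,su_n(\beta))$.*

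*In particular, the MLE exists for large $n$ when $T_1/s$ stays in a compact subset of $(-1,1)$. If $T_1/s\to u\in(-1,1)$, then $\hat\beta\to B(u)$ and $ne^{\hat\alpha}/s\to1/M(B(u))$.*

*Proof.* With $e^\alpha=s\mu/n$, the likelihood equations are

$$\int\frac{\mu e^{\beta x}}{1+(s/n)\mu e^{\beta x}}\,dG_n(x)=1,\qquad\int\frac{x\mu e^{\beta x}}{1+(s/n)\mu e^{\beta x}}\,dG_n(x)=\frac{T_1}s .$$

The left sides converge to $\mu M(\beta)$ and $\mu M'(\beta)$, uniformly on bounded subsets of $\mathbb C^2$. By Rouché's theorem, the first equation has a unique root $\mu_n(\beta)$ near $1/M(\beta)$. It is holomorphic, and real for real $\beta$. Define $u_n$ by substituting it in the second left side. The last assertions follow from the intermediate value theorem and the uniqueness of the MLE. ∎

**Lemma 4** *Under Assumption 1, put $W=1/(1-L)$, $c=-g'(1)/g(1)$ and $\gamma=g(-1)/g(1)$. For each fixed $A$, as $|\beta|\to\infty$ in the region $\operatorname{Re}\beta\ge\log|\beta|-A$,*

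$$M(\beta)\sim g(1)e^\beta/\beta, \tag{A.8}$$

$$W(\beta)=\beta-c+2\gamma\beta^2e^{-2\beta}+o(1). \tag{A.9}$$

*Moreover, there is a bounded open rectangle $V\subset\mathbb C$ that meets the real axis, such that $M\ne0$ and $|L-\frac12|<\frac12$ on $\bar V$, and $L'(\beta_*)=0$ for some $\beta_*\in V$.*

*Proof.* Put $h(y)=g(1-y)$. In the stated region, $\beta^2e^{-2\beta}$ is bounded and $\operatorname{Re}\beta\to\infty$. Three integrations by parts give

$$e^{-\beta}M=\int_0^2e^{-\beta y}h(y)\,dy=\frac{h(0)}\beta+\frac{h'(0)}{\beta^2}+O(|\beta|^{-3}),$$

$$e^{-\beta}(M-M')=\int_0^2e^{-\beta y}yh(y)\,dy=\frac{h(0)}{\beta^2}+\frac{2h'(0)-2h(2)\beta^2e^{-2\beta}}{\beta^3}+o(|\beta|^{-3}).$$

The first line is (A.8), and the ratio of the two lines is (A.9).

Let $y_k=(k+\frac12)\pi$ and $\beta_k=\log(2\sqrt\gamma\,y_k)+\mathrm iy_k$. Then $4\gamma\beta_k^2e^{-2\beta_k}\to1$. By (A.9),

$$W(\beta_k+z)-\beta_k+c\to z+\tfrac12e^{-2z}$$

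locally uniformly in $z$. The derivative of the limit vanishes at $z=0$. By Hurwitz's theorem, $W'$ has a zero $\beta_*$ within distance one of $\beta_k$ for large $k$.

The vertical segment from $\beta_*$ to the real axis lies in the region of (A.9), with $A$ independent of $k$, and its real part tends to infinity with $k$. For large $k$ we therefore have $M\ne0$ and $\operatorname{Re}W>1$ on this segment. The latter inequality is equivalent to $|L-\frac12|<\frac12$, and $L'=W'/W^2$. A thin rectangle around the segment serves as $V$. ∎

The last lemma is a variant of Carlson's theorem [Titchmarsh (1939), Chapter V], for a region slightly smaller than a half-plane.

**Lemma 5** *Let $\Omega_C=\{z:\operatorname{Re}z>C\log(2+|z|)\}$. Suppose that, for some $C$, a function $f$ is holomorphic on $\Omega_C$, vanishes at all large integers, and satisfies $|f(z)|\le\exp(2\xi\log\xi+C\xi)$. Then $f=0$.*

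*Proof.* Enlarging $C$, we may assume that $q(z)=f(z)/(z^{2z}\sin\pi z)$ is holomorphic on $\Omega_C$. We have

$$|z^{2z}|\ge|z|^{2\xi}e^{-\pi|\operatorname{Im}z|}.$$

Outside the discs of radius $1/4$ about the integers, $|\sin\pi z|$ is at least a constant times $e^{\pi|\operatorname{Im}z|}$. Using the maximum principle inside these discs, we obtain

$$|q(z)|\le e^{C'\xi}(\xi/|z|)^{2\xi} \tag{A.10}$$

at points of $\Omega_C$ whose distance from the boundary is at least one.

For large $R$, the map $z(\zeta)=\zeta+2C\log\zeta$ sends the half-plane $\operatorname{Re}\zeta\ge R$ into this set. Moreover $\operatorname{Re}\zeta\le\xi$, and $\xi/|z|=\cos(\arg\zeta)+o(1)$ as $|\zeta|\to\infty$. Put $Q(\zeta)=q(z(\zeta))$ and fix $A\ge0$. By (A.10),

$$|Q(\zeta)e^{A\zeta}|\le e^{(C'+A)\xi}(\xi/|z|)^{2\xi}.$$

The right side is bounded on the part of the half-plane where $|\arg\zeta|\ge\varphi_A$, for some $\varphi_A<\pi/2$. The remaining part lies in a sector of opening less than $\pi$, where the function has exponential type. By the Phragmén–Lindelöf principle, $Qe^{A\zeta}$ is bounded on the whole half-plane, and hence by its supremum on the line $\operatorname{Re}\zeta=R$. Thus

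$$|Q(\zeta)|\le e^{-A(\operatorname{Re}\zeta-R)}\sup_{\operatorname{Re}\zeta'=R}|Q(\zeta')| .$$

Letting $A\to\infty$ gives $Q=0$, so $f=0$. ∎
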